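\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\BAT}{\texttt{BAT}}
\newcommand{\BSP}{\texttt{BSP}}

\begin{document}
\title[Reward schedules and tick-free fee mechanisms]{Reward Schedules and Tick-Free \\ Fee Mechanisms for Proof of Stake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang and Yao showed that, under a constant block reward $R$, the long-run utility of a proof-of-stake miner jumps at the honest fee $p_h$. They obtained a collusion-proof fee mechanism by imposing a minimum tick on the bids. We determine how far these results depend on the timing of the rewards, over deterministic schedules $(R_t)$ with long-run average $R$. Their utility formula survives if $R_t\le t^{\alpha+o(1)}$ with $\alpha=p_h/(p_h+R)$, and no larger exponent suffices. If rewards up to $(\beta+o(1))Rt/\log t$ are allowed, the best H\"older exponent of the utility at $p_h$ is $\min\{1,\beta R^2/(p_h+R)^2\}$, attained by paying in batches. We deduce that, for bounded values and a given miner share, some such schedule admits a nontrivial tick-free mechanism that is incentive compatible for users, the miner and their coalitions if and only if $\beta>1$. The supremum of the expected fee revenue per block, over these schedules, mechanisms and value bounds, is $(\sqrt\beta-1)^+R$. Every schedule that removes the jump makes the stake concentrate under honest play as well; ours does so at logarithmic speed.
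\end{abstract}

\maketitle

\textit{Key words}: Proof of stake, transaction fee mechanism, reward schedule, tick size, P\'olya urn, phase transition.

\section{Introduction}

In a proof-of-stake (PoS) blockchain, each block is assigned to a miner drawn in proportion to stake. The miner has two sources of income.
\begin{itemize}[itemsep=3pt]
\item The \emph{fee} comes from the users, through an auction called the transaction fee mechanism (TFM). The miner may be able to manipulate it.
\item The \emph{reward} is issued by the protocol on a schedule fixed in advance.
\end{itemize}
Both are added to the miner's stake, so both affect who mines later blocks.

Following \cite{Rou20,CS23}, one asks a TFM to make honesty optimal for each user (UIC), for the miner (MIC), and for the miner together with up to $c$ users ($c$-SCP). Chung and Shi \cite{CS23} proved that this is impossible for nontrivial mechanisms with finite blocks. They also showed that their burning second-price auction succeeds once an unconfirmed overbid is charged a fraction $\gamma$ of its excess. Other relaxations use discrete bids \cite{GY22}, or approximate incentives and cryptography \cite{SCW23}. These models concern a single block, where the reward is an additive constant and plays no role.

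Tang and Yao \cite{TY23} instead measure the miner's utility by the long-run growth of its stake. Suppose that the reward is a constant $R$, that the miner has initial share $\pi_0$ and earns a fee $p$ per block, and that the others earn the honest fee $p_h$. By \cite[Theorem 2.2]{TY23}, the utility is
\begin{equation}\label{eq:step}
\U(p\,|\,p_h)=\begin{cases}0& p<p_h,\\ \pi_0(p_h+R)& p=p_h,\\ p+R& p>p_h.\end{cases}
\end{equation}
The jump destroys the $c$-SCP property of the burning second-price auction. They restore it, under a bound on the honest bids, by restricting bids to multiples of a tick $\Delta>(1-\pi_0)R/\gamma$. For a small miner this tick is nearly a whole block reward or more. They leave open the utility of a strategic miner under time-dependent rewards.

The stake process is a P\'olya urn, and the closest work on it falls into two groups. With \emph{equal} incomes and time-dependent rewards, Pemantle \cite{Pem90} found when one side ends up with all the stake; see also \cite{Sid18} and, for PoS, \cite{Fan19,RS21,Tang22}. With \emph{unequal} incomes that are constant or identically distributed, the better-paid side takes over \cite{Jan06,Zha11}. Bahrani, Garimidi and Roughgarden \cite{BGR24} estimate how fast this happens for constant rewards, and they too leave time-varying rewards for future work.

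Our objective is to treat unequal fees and time-dependent rewards together. We keep the average reward equal to $R$ and change only when it is paid. It turns out that the better-paid side need not take over, and that there are sharp thresholds in the size of a single reward.
\begin{itemize}[itemsep=3pt]
\item Formula \eqref{eq:step} holds for every schedule with $R_t\le t^{\alpha+o(1)}$, where $\alpha=p_h/(p_h+R)$. For each larger exponent it can fail (Theorem \ref{thm:step}).
\item If $R_t\le(\beta+o(1))Rt/\log t$, a small change $\varepsilon$ in the fee moves the utility by at least $|\varepsilon|^{\min\{\nu_*,1\}+o(1)}$, where $\nu_*=\beta R^2/(p_h+R)^2$. Paying the accumulated rewards at the times $e^{\sqrt{2\beta j}}$ attains this bound (Theorem \ref{thm:holder}).
\item Under the same cap, and for values in a bounded interval, no tick-free TFM with UIC and $1$-SCP pays the miner more than $(\sqrt\beta-1)^+R$ in expectation. For $\beta\le1$ every such TFM is trivial. For $\beta>1$ we give a schedule and a tick-free TFM with all three properties. If $\pi_0\le1/2$, its confirmation probability is within a constant factor of what \cite{TY23} guarantees with any tick. The revenue bound is approached when the values are large (Theorem \ref{thm:main}).
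\end{itemize}

Here is the idea behind the second result. An advantage $\varepsilon$ takes a time with $\log t$ of order $1/\varepsilon$ to be felt. By then the batches have already decided who holds almost all the stake, except with probability about $(\log t)^{-\nu_*}\approx\varepsilon^{\nu_*}$. The main difficulty is to show that a miner who has fallen behind rarely recovers, although its advantage lasts forever and the batches become a vanishing fraction of the supply.

Two of our tools come from population genetics. One is the expression of a fixation probability through accumulated heterozygosity \cite{Rous03,MA21}. The other is an exponential test function \cite{Kim62}, which we use with a time-dependent coefficient, as is natural for populations of changing size \cite{OW97}. Our auction is a variant of those in \cite{CS23,TY23}, and the impossibility proof follows the two-step plan of \cite{CS23}.

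Section \ref{sc2} sets up the stake dynamics and finds the range of validity of \eqref{eq:step}. Section \ref{sc3} studies batched rewards. Section \ref{sc4} turns to fee mechanisms, and Section \ref{sc5} concludes.

\section{Reward schedule and long-run utility}\label{sc2}

\subsection{Stake dynamics}
We use the model of \cite{TY23}, with the following class of rewards.

\begin{definition}[Schedule]
Fix $R>0$. A schedule is a deterministic sequence $R_t\ge0$, $t\ge1$, whose partial sums $S_t=R_1+\dots+R_t$ satisfy $S_t/t\to R$.
\end{definition}

Every schedule has $R_t=o(t)$. Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{s\le t}\frac{R_s}{s}\sim R\log t,\qquad
\sum_{2\le s\le t}\frac{R_s}{s\log s}\sim R\log\log t,\qquad
\sum_{s\ge1}\frac{R_s}{s^2}<\infty .
\end{equation}

Let $M_t$ be the miner's stake, $N_t$ the total stake and $\pi_t=M_t/N_t$, with $0<\pi_0<1$. Let $(\F_t)$ be the natural filtration, and fix fees $p,p_h\ge0$. At time $t$ the miner is selected with conditional probability $\pi_{t-1}$, in which case it receives $p+R_t$. Otherwise the other miners, whom we call the \emph{rival}, receive $p_h+R_t$. The long-run utility is
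\[
\U(p\,|\,p_h):=\liminf_{t\to\infty}\E M_t/t .
\]
We write $\varepsilon=p-p_h$ and
\[
\Gamma(p,p_h)=\big|\U(p\,|\,p_h)-\U(p_h\,|\,p_h)\big|,\qquad
Y_t=\pi_t(1-\pi_t),\qquad H_t=N_0+p_ht+S_t .
\]
Thus $H_t$ is the total stake under honest play. The relative sizes of the two possible payments at time $t$ are
\[
g_t=\frac{p+R_t}{N_{t-1}+p+R_t},\qquad g'_t=\frac{p_h+R_t}{N_{t-1}+p_h+R_t}.
\]
Let $l_t$ be the smaller and $m_t$ the larger of the two, and set
\begin{equation}\label{eq:d}
d_t=m_t-l_t=\frac{|\varepsilon|\,N_{t-1}}{(N_{t-1}+p+R_t)(N_{t-1}+p_h+R_t)} .
\end{equation}
If $p,p_h\le P$, then $N_0+S_t\le N_t\le N_0+S_t+Pt$. Hence
\begin{equation}\label{eq:dorder}
|\varepsilon|/(Ct)\le d_t\le C|\varepsilon|/t
\end{equation}
for a constant $C$ depending only on $P$, $N_0$ and the schedule.

\begin{lemma}\label{lem:basic}
For every schedule,
\begin{equation}\label{eq:Y}
(1-m_t^2)\,e^{-d_t}\,Y_{t-1}\le \E(Y_t\,|\,\F_{t-1})\le(1-l_t^2)\,e^{d_t}\,Y_{t-1}.
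\end{equation}
Almost surely, $\pi_t$ has a limit $\pi_\infty$ and $N_t/t\to p_h+R+\varepsilon\pi_\infty$. If $\varepsilon\ne0$, then $\pi_\infty\in\{0,1\}$. With $\varphi=\E\pi_\infty$, we have $\U(p\,|\,p_h)=(p+R)\varphi$. The difference $\U(p\,|\,p_h)-\U(p_h\,|\,p_h)$ has the sign of $\varepsilon$, and
\begin{equation}\label{eq:gap}
\Gamma(p,p_h)=\pi_0|\varepsilon|+(p+R)|\varphi-\pi_0|,\qquad
|\varphi-\pi_0|=\sum_{t\ge1}\E(d_tY_{t-1}).
\end{equation}
\end{lemma}

\begin{proof}
Write $\pi=\pi_{t-1}$. Then $\pi_t$ equals $\pi+(1-\pi)g_t$ with probability $\pi$, and $\pi(1-g_t')$ otherwise. Therefore
\begin{align}
\E(\pi_t-\pi_{t-1}\,|\,\F_{t-1})&=\operatorname{sgn}(\varepsilon)\,d_tY_{t-1},\label{eq:drift}\\
\E(Y_t\,|\,\F_{t-1})/Y_{t-1}&=(1-g_t)\big[\pi+(1-\pi)g_t\big]+(1-g'_t)\big[1-\pi+\pi g'_t\big].\nonumber
\end{align}
The two square brackets add up to a number in $[1+l_t,1+m_t]$. So the last line lies between $(1-m_t)(1+l_t)$ and $(1-l_t)(1+m_t)$. Since $(1+m_t)/(1+l_t)\le e^{d_t}$, we get \eqref{eq:Y}.

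By \eqref{eq:drift}, $\pi_t$ is a bounded sub- or supermartingale. It converges, $\varphi-\pi_0$ has the sign of $\varepsilon$, and the second identity in \eqref{eq:gap} holds. If $\varepsilon\neq0$, that identity and \eqref{eq:dorder} give $\sum_tY_{t-1}/t<\infty$ a.s., so $\pi_\infty\in\{0,1\}$.

By the strong law for martingales with bounded increments, the fraction of times at which the miner is selected tends to $\pi_\infty$. This gives the limit of $N_t/t$, and then $M_t/t\to\pi_\infty(p_h+R+\varepsilon\pi_\infty)=(p+R)\pi_\infty$. Bounded convergence yields $\U(p\,|\,p_h)=(p+R)\varphi$. Finally,
$\U(p\,|\,p_h)-\U(p_h\,|\,p_h)=\pi_0\varepsilon+(p+R)(\varphi-\pi_0)$.
\end{proof}

Exchanging the miner and the rival replaces $(p,p_h,\pi_0,\varphi)$ by $(p_h,p,1-\pi_0,1-\varphi)$. We use this symmetry to reduce to $\varepsilon>0$.

\subsection{Range of the step formula}
The first threshold is the fraction of honest income that comes from fees.

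\begin{theorem}\label{thm:step}
Let $p_h\ge0$ and $\alpha=p_h/(p_h+R)$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item If a schedule has $R_t=O(t^a)$ for every $a>\alpha$, then \eqref{eq:step} holds for all $p\ge0$.
\item For every $a\in(\alpha,1)$, there is a schedule with $R_t=O(t^a)$ such that $\U(p\,|\,p_h)<p+R$ whenever $p_h<p<a(p_h+R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $G=p_h+R$.

(i) We use the conditional Borel--Cantelli lemma in the following form \cite{Fre73}. If $\xi_t\in[0,1]$ is adapted, then $\sum_{s\le t}\xi_s\sim\sum_{s\le t}\E(\xi_s\,|\,\F_{s-1})$ a.s.\ on the event that the second sum diverges.

Let $p>p_h$, and let $I_t$ indicate that the miner is selected at time $t$. Since $\sum\pi_t\ge\sum M_0/N_t=\infty$, the miner is selected infinitely often. As $p>0$, we have $M_t\to\infty$. For a deterministic sequence $p\le x_t\le p+R_t$, take
\[
\xi_t=I_t\min\{1,\log(1+x_t/M_{t-1})\}\le\log M_t-\log M_{t-1}.
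\]
On the event $A=\{\pi_\infty=0\}$ we have $N_t\sim Gt$. If also $x_t/M_{t-1}\to0$, then $\E(\xi_t\,|\,\F_{t-1})\sim x_t/(Gt)$, and so
\begin{equation}\label{eq:boot}
\log M_t\ge(1-o(1))\sum_{s\le t}\frac{x_s}{Gs}.
\end{equation}
Taking $x_t=p$ gives $M_t\ge t^{p/G-o(1)}$ a.s.\ on $A$. Because $p/G>\alpha$, it follows that $(p+R_t)/M_{t-1}\to0$ a.s.\ on $A$. We may therefore take $x_t=p+R_t$ in \eqref{eq:boot}, and \eqref{eq:abel} gives $M_t\ge t^{(p+R)/G-o(1)}$. The exponent exceeds $1$, whereas $M_t=O(t)$. Hence $\PP(A)=0$ and $\varphi=1$.

For $p<p_h$, apply the same argument to the rival. The first exponent is then $p_h/(p+R)$, which again exceeds $\alpha$. The case $p=p_h$ is in Lemma \ref{lem:basic}.

(ii) Let $s_j=\lceil j^{1/(1-a)}\rceil$ for $j\ge0$. Pay $R(s_j-s_{j-1})=O(s_j^a)$ at time $s_j$, $j\ge1$, and nothing at other times. Let $\mathbb Q$ be the law of the process in which the rival is always selected at the times $s_j$, with the usual rule at other times. Under $\mathbb Q$ the miner earns only fees, and $N_t\ge H_t\sim Gt$. Thus
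\[
\E_{\mathbb Q}M_t\le M_0\prod_{s\le t}\Big(1+\frac p{H_{s-1}}\Big)=t^{p/G+o(1)},\qquad
\E_{\mathbb Q}\pi_{s_j-1}\le j^{-\frac{1-p/G}{1-a}+o(1)} .
\]
The last bound is summable because $p/G<a$. So $\prod_j(1-\pi_{s_j-1})>0$, $\mathbb Q$-a.s. The $\mathbb Q$-expectation of this product is the probability, in the original process, that the rival is selected at every $s_j$. On that event $N_t-M_t\ge S_t$, so $\pi_\infty<1$. Hence $\varphi<1$.
\end{proof}

The proof explains the threshold. Fees alone make the miner's stake grow like $t^{p/G}$. If single rewards are much smaller than this, the miner collects its proportional part of them. If they are much larger, it may miss all of them.

\section{Batched rewards}\label{sc3}

To remove the jump, the rewards must be paid in much larger batches.

\begin{definition}[Batched schedule]\label{def:bat}
For $\beta\ge0$, let $\mathcal S_\beta$ be the set of schedules with
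\[
\limsup_{t\to\infty}\frac{R_t\log t}{Rt}\le\beta .
\]
For $\beta>0$, put $\tau_j=\sqrt{2\beta j}$ and $t_j=\lceil e^{\tau_j}\rceil$. Call $n$ admissible if $t_n\ge(N_0/R+2)^2$ and $t_n<t_{n+1}<\cdots$. For such $n$, the schedule $\BAT(\beta,n)$ pays
\begin{itemize}[itemsep=3pt]
\item $R$ at each time $t\le t_n$;
\item $R(t_j-t_{j-1})$ at time $t_j$, for each $j>n$;
\item nothing at all other times.
\end{itemize}
\end{definition}

Since $\tau_j-\tau_{j-1}=2\beta/(\tau_j+\tau_{j-1})$, we have
\begin{equation}\label{eq:batch}
\frac{t_j-t_{j-1}}{t_j}\sim\frac{\beta}{\tau_j}=\sqrt{\frac{\beta}{2j}} .
\end{equation}
So every large $n$ is admissible, and $\BAT(\beta,n)\in\mathcal S_\beta$. This schedule does not depend on the fees or on $\pi_0$.

\begin{theorem}\label{thm:holder}
Let $p_h\ge0$ and $\nu_*=\beta R^2/(p_h+R)^2$. As $p\to p_h$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
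\item For every schedule in $\mathcal S_\beta$, we have $\Gamma(p,p_h)\ge|p-p_h|^{\min\{\nu_*,1\}+o(1)}$.
\item For $\BAT(\beta,n)$, we have $\Gamma(p,p_h)=|p-p_h|^{\min\{\nu_*,1\}+o(1)}$. If $\nu_*>1$, then $\Gamma(p,p_h)=O(|p-p_h|)$.
\item For every schedule with $\sum_t(R_t/t)^2<\infty$, the quantity $\Gamma(p,p_h)$ stays bounded away from $0$.
\end{enumerate}
\end{theorem}

We make two remarks before the proof. First, the utility under $\BAT(\beta,n)$ is continuous at $p_h$ for every $\beta>0$. A finite slope requires more: if $\nu_*<1$, the slope is infinite under every schedule in $\mathcal S_\beta$.

Second, part (iii) identifies the cost of continuity. When $p=p_h$, \eqref{eq:Y} becomes the known identity $\E Y_t=Y_0\prod_{s\le t}(1-g_s^2)$ \cite{Pem90,Fan19}. The product tends to $0$ exactly when $\sum(R_t/t)^2=\infty$. Hence, under any schedule that removes the jump, the share of one side tends to $1$ even when everybody is honest. Under $\BAT(\beta,n)$ this happens slowly, since \eqref{eq:batch} gives $\E Y_t=(\log t)^{-\nu_*+o(1)}$.

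The proof is divided into three lemmas. In the rest of this section we choose the unit of money so that $R=1$.

\begin{lemma}[Lower bound]\label{lem:lower}
Parts (i) and (iii) of Theorem \ref{thm:holder} hold.
\end{lemma}

\begin{proof}
Let $[P_-,P]$ be a neighborhood of $p_h$ in $[0,\infty)$, and let $p\ne p_h$ lie in it. Constants $C$ in this proof do not depend on $p$ or $t$. We have
\[
m_t\le\overline m_t:=\frac{P+R_t}{N_0+P_-(t-1)+S_t+P}<1,\qquad
\overline m_t\sim\frac{P+R_t}{(1+P_-)t}\to0 .
\]
Put $D(t)=\prod_{s\le t}(1-\overline m_s^2)$ and $T=\lfloor e^{1/|\varepsilon|}\rfloor$. By \eqref{eq:dorder} and \eqref{eq:Y}, we have $\E Y_t\ge D(T)/C$ for all $t\le T$. Then \eqref{eq:dorder} and \eqref{eq:gap} give
\begin{equation}\label{eq:lowD}
|\varphi-\pi_0|\ge\frac{D(T)}{C}\sum_{t\le T}\frac{|\varepsilon|}{t}\ge\frac{D(T)}C .
\end{equation}
If $\sum(R_t/t)^2<\infty$, then $\inf_tD(t)>0$. This proves (iii).

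For (i), fix $\nu>\nu_*$, and choose the neighborhood so that $\beta/(1+P_-)^2<\nu$. For a schedule in $\mathcal S_\beta$ we have $R_s^2/s^2\le(\beta+o(1))R_s/(s\log s)$. By \eqref{eq:abel},
\[
\sum_{s\le t}\overline m_s^2\le\Big(\frac{\beta}{(1+P_-)^2}+o(1)\Big)\log\log t .
\]
Hence $D(t)\ge(\log t)^{-\nu}$ for large $t$, and \eqref{eq:lowD} gives $\Gamma\ge|\varepsilon|^\nu/C$ for small $|\varepsilon|$. Also $\Gamma\ge\pi_0|\varepsilon|$ by \eqref{eq:gap}. Letting $\nu\downarrow\nu_*$ proves (i).
\end{proof}

The next lemma bounds the chance that a miner who is behind at time about $e^{1/\varepsilon}$ ever recovers.

\begin{lemma}[Recovery]\label{lem:recover}
Consider $\BAT(\beta,n)$ with $0\le p_h<p\le P$. There is $K=K(\beta,P)$ such that, if $\varepsilon\le1/K$ and $i\ge n$ satisfies $1/\varepsilon\le\tau_i\le2/\varepsilon$, then
\[
\PP(\pi_\infty=1\,|\,\F_{t_i})\le11K\,\pi_{t_i}.
\]
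\end{lemma}

\begin{proof}
For $j>n$ and $t_{j-1}\le s\le t_j$, we have $t_{j-1}\le H_s\le(2+P)t_j$. By \eqref{eq:batch}, there is $C_1=C_1(\beta,P)\ge1$ such that
\begin{equation}\label{eq:C1}
\sum_{t_{j-1}<s\le t_j}\frac1{H_s}\le\frac{C_1}{\tau_j},\qquad
\frac{R_{t_j}}{H_{t_j}}\ge\frac1{C_1\tau_j}\qquad(j>n).
\end{equation}
Set $K=5C_1^2(\beta+C_1)$ and $T=t_i$.

\smallskip\noindent
Step 1. For $j\ge i$ and $t_j\le t<t_{j+1}$, define
\[
u_t=K\varepsilon\tau_j\prod_{t_j<s\le t}(1+\varepsilon/H_s)^{-1}.
\]
By \eqref{eq:C1} and $\varepsilon\tau_j\ge1$, we have $u_t\ge K(1-C_1\varepsilon^2)\ge1$. We claim that
\begin{equation}\label{eq:u}
u_t\Big(1+\frac\varepsilon{H_t}\Big)-u_{t-1}\le\frac15\min\Big\{1,\frac{u_tR_t}{H_t}\Big\}^2\qquad(t>T).
\end{equation}
If $t$ is not one of the $t_j$, both sides vanish. If $t=t_j$ with $j>i$, then $\tau_j-\tau_{j-1}\le\beta\varepsilon$, and the left side is at most
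\[
K\varepsilon(\tau_j-\tau_{j-1})+K\varepsilon^2\tau_j\sum_{t_{j-1}<s\le t_j}\frac1{H_s}
\le K\varepsilon^2(\beta+C_1)=\frac15\Big(\frac{K\varepsilon}{C_1}\Big)^2 .
\]
Now $K\varepsilon/C_1\le1$, and $u_tR_t/H_t\ge K\varepsilon/C_1$ by \eqref{eq:C1}. This proves \eqref{eq:u}.

\smallskip\noindent
Step 2. Let $\lambda_t=u_t/H_t$, $Z_t=e^{-\lambda_tM_t}$ and $\sigma=\inf\{t\ge T:\pi_t>1/2\}$. We show that $(Z_{t\wedge\sigma})_{t\ge T}$ is a submartingale. For $x\ge0$, put
\[
\chi(x)=-2\log\frac{1+e^{-x}}2=x-2\log\cosh\frac x2 .
\]
The function $\log\cosh y$ is increasing on $[0,\infty)$ and is at least $y^2/2-y^4/12$. Therefore $0\le\chi(x)\le x-\min\{1,x\}^2/5$. By concavity in $\pi$,
\[
\log(1-\pi+\pi e^{-x})\ge-\pi\chi(x)\qquad(0\le\pi\le1/2).
\]
Take $x=\lambda_t(p+R_t)$. Since $\varepsilon>0$, we have $\pi_{t-1}\le M_{t-1}/H_{t-1}$. So, on $\{\pi_{t-1}\le1/2\}$,
\begin{align*}
\E(Z_t\,|\,\F_{t-1})&=e^{-\lambda_tM_{t-1}}(1-\pi_{t-1}+\pi_{t-1}e^{-x})\\
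&\ge\exp\Big(-\frac{M_{t-1}}{H_{t-1}}\big(\lambda_tH_{t-1}+\chi(x)\big)\Big).
\end{align*}
Here $\lambda_tH_{t-1}+x=u_t(1+\varepsilon/H_t)$ and $x\ge u_tR_t/H_t$. Thus \eqref{eq:u} gives $\lambda_tH_{t-1}+\chi(x)\le u_{t-1}$, and the right side is at least $Z_{t-1}$.

\smallskip\noindent
Step 3. On $\{\sigma<\infty\}$ we have $\lambda_\sigma M_\sigma\ge u_\sigma\pi_\sigma>1/2$. By optional stopping,
\[
(1-e^{-1/2})\,\PP(\sigma<\infty\,|\,\F_T)\le1-Z_T\le u_T\frac{N_T}{H_T}\pi_T\le4K\pi_T,
\]
where we used $u_T\le2K$ and $N_T\le H_T+\varepsilon T\le2H_T$. Finally, $\pi_\infty=1$ implies $\sigma<\infty$.
\end{proof}

For use in Section \ref{sc4}, the constants in the next lemma are independent of $n$ and $\pi_0$.

\begin{lemma}[Sensitivity]\label{lem:sens}
Consider $\BAT(\beta,n)$ and put $\ell=\log t_n>1$. Let $P>0$ and $p,p_h\in[0,P]$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item Let $0<\nu<\beta/(1+P)^2$ and $\nu\ne1$. There is $C=C(\beta,P,\nu)$ such that
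\[
|\varphi-\pi_0|\le CY_0\,(\ell|\varepsilon|)^{\min\{\nu,1\}}\qquad\text{if }\ell|\varepsilon|\le1/C .
\]
\item There is $C=C(P,\min\{N_0,1\})$ such that $|\varphi-\pi_0|\ge Y_0\,\ell|\varepsilon|/C$ if $\ell|\varepsilon|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, assume $\varepsilon>0$.

(i) By \eqref{eq:batch} we have $S_t\ge t/C$, so \eqref{eq:d} gives $d_t\le\varepsilon/S_t\le C\varepsilon/t$. For $j>n$, admissibility gives $N_0\le\sqrt{t_j}$, and hence
\[
l_{t_j}\ge\frac{t_j-t_{j-1}}{\sqrt{t_j}+(1+P)t_j}.
\]
By \eqref{eq:batch}, the square of the right side is at least $\nu/(2j)$ for all $j\ge j_0(\beta,P,\nu)$. Therefore $\prod_{n<j\le J}(1-l_{t_j}^2)\le C(n/J)^{\nu/2}$ for $J\ge n$, and this holds with each $l_{t_j}$ replaced by its deterministic lower bound. For $t\ge t_n$, the largest $J$ with $t_J\le t$ is $\lfloor(\log t)^2/(2\beta)\rfloor\ge1$. Also $n\le\ell^2/(2\beta)$. Iterating \eqref{eq:Y}, we obtain
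\begin{equation}\label{eq:Ydecay}
\E Y_t\le CY_0\,t^{C\varepsilon}\Big(\frac{\ell}{\max\{\ell,\log t\}}\Big)^{\nu}\qquad(t\ge1).
\end{equation}

Let $i$ be the first index with $\tau_i\ge1/\varepsilon$, and let $T=t_i$. If $\ell\varepsilon$ is small enough, then $i>n$, $\varepsilon\le1/K$ and $1/\varepsilon\le\tau_i\le\log T\le2/\varepsilon$. In particular, $t^{C\varepsilon}$ is bounded for $t\le T$. By \eqref{eq:Ydecay} and \eqref{eq:drift}, we get $\E Y_T\le CY_0(\ell\varepsilon)^\nu$ and
\[
\E\pi_T-\pi_0\le CY_0\,\varepsilon\Big(\ell+\int_\ell^{2/\varepsilon}(\ell/x)^\nu\,dx\Big)
\le CY_0(\ell\varepsilon)^{\min\{\nu,1\}} .
\]
For the time after $T$, Lemma \ref{lem:recover} gives
\[
\varphi-\E\pi_T\le\E\min\{11K\pi_T,\,1-\pi_T\}\le22K\,\E Y_T .
\]
Adding the last two displays proves (i).

(ii) For $t\le t_n$ the reward is $1$, and $t\min\{N_0,1\}\le N_{t-1}\le(1+P)(N_0+t)$. Hence
\[
m_t\le\frac{1+P}{t\min\{N_0,1\}+1+P},\qquad\frac{\varepsilon}{C(N_0+t)}\le d_t\le\frac\varepsilon t .
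\]
The bounds on $m_t$ are below $1$ and square summable, and $\sum_{t\le t_n}\varepsilon/t\le2$. So \eqref{eq:Y} gives $\E Y_t\ge Y_0/C$ for $t\le t_n$. By admissibility, $\sum_{t\le t_n}(N_0+t)^{-1}\ge\ell-\log(N_0+1)\ge\ell/2$. The claim follows from \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
By Lemma \ref{lem:lower}, only the upper bounds in (ii) remain. Given $0<\nu<\nu_*$ with $\nu\ne1$, choose $P>p_h$ with $\nu<\beta/(1+P)^2$. Lemma \ref{lem:sens}(i) and \eqref{eq:gap} give $\Gamma=O(|\varepsilon|^{\min\{\nu,1\}})$. Let $\nu\uparrow\nu_*$ if $\nu_*\le1$, and take $\nu>1$ otherwise.
\end{proof}

\section{Transaction fee mechanism without minimum tick}\label{sc4}

Fix a block size $B\ge2$, a coalition size $c\ge1$ and $\gamma\in(0,1]$. There may be any finite number of users, each with one transaction. Bids are nonnegative real numbers, so there is no tick.

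A TFM consists of four rules, each possibly randomized. The inclusion rule, run by the miner, places at most $B$ bids in the block. The confirmation, payment and revenue rules are run by the blockchain, and see only the list of included amounts. A confirmed bid pays between $0$ and its amount, and an unconfirmed bid pays nothing. The revenue is between $0$ and the total payment. Users may misreport, users and the miner may inject fake bids, and the miner may ignore the inclusion rule.

\begin{definition}[Utilities and incentives \cite{CS23,TY23}]
A bid $b$ with value $v$ contributes $v$ minus its payment if it is confirmed, and $-\gamma(b-v)^+$ otherwise. Fake bids have value $0$.
\begin{itemize}[itemsep=3pt]
\item A user's utility is the expected contribution of its bids.
\item The miner's return $p$ is the expected revenue plus the expected contribution of its fake bids. Its utility is $\U(p\,|\,p_h)$, where $p_h$ is the expected revenue under honest play.
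\end{itemize}
Given $\kappa>0$, a TFM is UIC, MIC or $c$-SCP if, at every profile of values in $[0,\kappa]$, honest play maximizes the total utility of, respectively, any one user, the miner, or the miner together with any $1$ to $c$ users, when everybody else is honest.
\end{definition}

The stake process is not defined for a negative return. We assume only that $\U(p\,|\,p_h)\le\U(0\,|\,p_h)$ for $p<0$, as in \eqref{eq:step}. We call a TFM \emph{trivial} if, under honest play with values in $[0,\kappa]$, it never confirms a bid below $\kappa$.

In the auctions of \cite{CS23,TY23}, one parameter sets both the confirmation probability and the miner's revenue. We separate the two roles and add a reserve price.

\begin{definition}[Burning second-price auction]
Let $q\in(0,1]$, $\eta>0$ and $0\le r<\kappa$ satisfy
\begin{equation}\label{eq:budget}
\eta(1-r/\kappa)\le q(B-1).
\end{equation}
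The mechanism $\BSP(q,\eta,r)$ has the following rules.
\begin{itemize}[itemsep=3pt]
\item Inclusion: take the $B$ highest bids $b_1\ge\dots\ge b_B$. Set $b_B=0$ if the block is not full.
\item Confirmation: those of $b_1,\dots,b_{B-1}$ that are at least $r$ are eligible. Each is confirmed independently with probability $q$.
\item Payment: a confirmed bid pays $\rho=\min\{\kappa,\max\{r,b_B\}\}$.
\item Revenue: if $\rho>r$, the miner receives the fraction $\eta(1-r/\rho)/(q(B-1))$ of the payments. Everything else is burned.
\end{itemize}
\end{definition}

The fraction is at most $1$ by \eqref{eq:budget}, and the expected revenue is $\eta(\rho-r)$.

\begin{theorem}\label{thm:main}
Fix $N_0>0$ and $0<\pi_0<1$, and let $p_*=(\sqrt\beta-1)^+R$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item For every schedule in $\mathcal S_\beta$ and every $\kappa>0$, a TFM with UIC and $1$-SCP has expected revenue at most $p_*$ at every profile in $[0,\kappa]$. If $\beta\le1$, the TFM is trivial.
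\item Let $\beta>1$ and $\kappa>0$. For every sufficiently large $n$, there is $\eta>0$ such that $\BSP(q,\eta,0)$ is UIC, MIC and $c$-SCP under $\BAT(\beta,n)$, with
\begin{equation}\label{eq:q}
q=\frac{1-\pi_0}{C_*\,c}\,\min\Big\{\gamma,\frac{\pi_0R}{\kappa}\Big\}.
\end{equation}
The constant $C_*$ depends only on $\beta$ and $\min\{N_0/R,1\}$.
\item Let $\beta>1$, let $0<P<p_*$, and let $n$ be admissible. For every sufficiently large $\kappa$, some $\BSP(q,\eta,r)$ is UIC, MIC and $c$-SCP under $\BAT(\beta,n)$, and has expected revenue $P$ when at least $B$ users have value $\kappa$.
\end{enumerate}
\end{theorem}

Let us compare this with \cite{TY23}.
\begin{itemize}[itemsep=3pt]
\item Proposition 3.3 there rules out one family of tick-free auctions under a constant reward. Part (i) covers all mechanisms and all schedules in $\mathcal S_1$, and part (ii) shows that the constant $1$ cannot be increased.
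\item Theorem 4.2 there confirms an eligible bid with probability at most $c^{-1}\min\{\gamma,\pi_0R/((1-\pi_0)\kappa)\}$, however large the tick. For $\pi_0\le1/2$, the probability \eqref{eq:q} is at least $1/(4C_*)$ times this.
\item The proofs of (ii) and (iii) use only that the $B$-th highest value is at most $\kappa$. This follows from Assumption 4.1(ii) of \cite{TY23}, so the comparison covers all the profiles allowed there. The proofs also cover randomized deviations.
\end{itemize}

We prove the theorem through two lemmas, one for each direction.

\begin{lemma}[Impossibility]\label{lem:imp}
Part (i) of Theorem \ref{thm:main} holds.
\end{lemma}

\begin{proof}
Step 1: revenue. Let $\mu(\mathbf b)$ be the expected revenue at the profile $\mathbf b$ under honest inclusion. Fix a user and the bids of the others. When this user bids $b\in[0,\kappa]$, let $f(b)$ be the expected revenue, $x(b)$ its confirmation probability and $y(b)$ its expected payment. If its value is $v$, its utility is
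\[
w(b\,|\,v)=vx(b)-y(b)-\gamma(b-v)^+(1-x(b))\ge w(b\,|\,b)-(b-v)^+ .
\]
UIC gives $w(b\,|\,b)\ge w(v\,|\,b)\ge w(v\,|\,v)-(v-b)^+$. So bidding $b$ instead of $v$ costs the user at most $|b-v|$. By $1$-SCP and Lemma \ref{lem:basic},
\begin{equation}\label{eq:scp}
\Gamma(f(b),f(v))\le|b-v|\qquad\text{whenever }f(b)>f(v).
\end{equation}
Since $\Gamma(p,p_h)\ge\pi_0|p-p_h|$, the function $f$ is Lipschitz.

Suppose that $0<v<\kappa$, that $f(v)>p_*$, and that $f'(v)$ exists. Then $\beta R^2/(f(v)+R)^2<1$. By Theorem \ref{thm:holder}(i), $\Gamma(p,f(v))/(p-f(v))\to\infty$ as $p\downarrow f(v)$. If $f'(v)\ne0$, we contradict \eqref{eq:scp} by letting $b\to v$ from the side on which $f(b)>f(v)$. Hence $f'(v)=0$.

The Lipschitz function $\max\{f,p_*\}$ thus has derivative $0$ almost everywhere on $\{f>p_*\}$. The same is true on $\{f\le p_*\}$, where it attains its minimum. So it is constant. In other words, changing one bid does not change $\max\{\mu,p_*\}$. Lower the bids to $0$ one at a time. At the end the payments, and hence the revenue, are $0$. Therefore $\mu\le p_*$ at every profile.

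\smallskip\noindent
Step 2: triviality. If $\beta\le1$, then $\mu\equiv0$, and we use the crowding argument of \cite{CS23}. Suppose that at some profile $\mathbf b$ a bid $b_i<\kappa$ is confirmed with probability $x>0$. Replace user $i$ by $k$ users of value $\kappa$. At most $B$ bids are confirmed, so one of the new users has honest utility at most $\kappa B/k$. Let this user bid $b_i$, and let the miner build the block as it would at $\mathbf b$, with this user in place of $i$. The miner's return is $0$ with or without the deviation. The user obtains at least $x(\kappa-b_i)$, which exceeds $\kappa B/k$ for large $k$. This violates $1$-SCP.
\end{proof}

\begin{lemma}[UIC, MIC and $c$-SCP]\label{lem:ic}
Suppose that $\eta\le\gamma$, that $cq\le\gamma$, and that
\begin{equation}\label{eq:twosided}
\frac{cq}{\eta}\,|p-p_h|\le\Gamma(p,p_h)\le\frac{\gamma}{\eta}\,|p-p_h|
\qquad\text{for all }p,p_h\in[0,\eta(\kappa-r)].
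\end{equation}
Then $\BSP(q,\eta,r)$ is UIC, MIC and $c$-SCP.
\end{lemma}

\begin{proof}
Let $v_B\le\kappa$ be the $B$-th highest value, or $0$ if there are fewer than $B$ users. Under honest play the price is $\rho=\max\{r,v_B\}$, the return is $p_h=\eta(\rho-r)$, and a user of value $v$ has utility $q(v-\rho)^+$. In any outcome with price $\rho'$, a real bid of value $v$ contributes at most $q(v-\rho')^+$ in expectation. A fake or ineligible bid contributes at most $0$.

Suppose that a single user deviates and that its real bid is eligible. The $B$-th highest bid is then at least the $(B-1)$-th highest bid of the other users, which is at least $v_B$. So the price is at least $\rho$. This proves UIC.

Now let the miner deviate with at most $c$ users, possibly none. Let $p$ be its return and $W$ the change in the total utility of these users. We claim that there is $z\in[r-\rho,\kappa-\rho]$ with
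\begin{equation}\label{eq:z}
p\le p_h+\eta z,\qquad W\le-\gamma z,\qquad W\le-cqz .
\end{equation}
These conditions are preserved by averaging, so it suffices to consider a deterministic deviation. Let $\rho'$ be the resulting price.

\smallskip\noindent
Case 1: $\rho'\le\rho$. Take $z=\rho'-\rho\le0$. The return is at most $\eta(\rho'-r)=p_h+\eta z$. Each user gains at most $-qz$, so $W\le-cqz\le-\gamma z$.

\smallskip\noindent
Case 2: $\rho'>\rho$. No real bid contributes more than it does under honest play. The block contains $B$ bids that are at least $\rho'$, but at most $B-1$ users have value above $\rho$. So the block contains a bid $b\ge\rho'$ with value $v\le\rho$, which must belong to the coalition. Whether or not it is confirmed, it contributes at most $-\gamma(\rho'-v)$.
\begin{itemize}
\item[(2a)] The bid belongs to a user. Under honest play it is absent or contributes $0$. With $z=\rho'-\rho>0$, we have $p\le p_h+\eta z$ and $W\le-\gamma z\le-cqz$.
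\item[(2b)] The bid belongs to the miner. Then $v=0$, so $p\le\eta(\rho'-r)-\gamma\rho'\le0\le p_h$. Also $W\le0$, and we take $z=0$.
\end{itemize}
This proves \eqref{eq:z}.

Define $z'$ by $p^+=p_h+\eta z'$. Since $p_h+\eta z\in[0,\eta(\kappa-r)]$, we have $z'\le z$ and $p^+\in[0,\eta(\kappa-r)]$. Hence $W\le\min\{-\gamma z',-cqz'\}$. By \eqref{eq:twosided} and $\U(p\,|\,p_h)\le\U(p^+\,|\,p_h)$, the miner's gain is at most $\gamma z'$ if $z'\ge0$, and at most $cqz'$ if $z'<0$. In both cases the joint gain is at most $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is Lemma \ref{lem:imp}. For the other parts, take $R=1$.

(ii) Let $P=p_*/2$, and let $\nu$ be the midpoint of $1$ and $\beta/(1+P)^2>1$. By Lemma \ref{lem:sens} and \eqref{eq:gap}, there is $C\ge1$, depending only on $\beta$ and $\min\{N_0,1\}$, such that
\begin{equation}\label{eq:slopes}
\frac{\pi_0(1-\pi_0)\ell}{C}\,|\varepsilon|\le\Gamma(p,p_h)\le C\pi_0\ell\,|\varepsilon|
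\end{equation}
whenever $p,p_h\in[0,P]$ and $\ell|\varepsilon|\le1/C$. Set
\[
\theta=\min\{\gamma,\pi_0/\kappa\},\qquad
\eta=\frac{\theta}{C\pi_0\ell},\qquad q=\frac{(1-\pi_0)\theta}{C^2c}.
\]
Then $cq\le\gamma$ and $\ell\eta\kappa\le1/C$. The lower slope in \eqref{eq:slopes} equals $cq/\eta$, and the upper slope equals $\theta/\eta\le\gamma/\eta$. As $n\to\infty$, we have $\eta\to0$ while $q$ stays fixed. So $\eta\kappa\le P$, $\eta\le\gamma$ and \eqref{eq:budget} hold for large $n$. Lemma \ref{lem:ic} applies, and we obtain \eqref{eq:q} with $C_*=C^2$.

(iii) Since $P<p_*$, we may apply Lemma \ref{lem:sens}(i) with some $\nu>1$. Together with \eqref{eq:gap} and the bound $|\varphi-\pi_0|\le1$, it gives $L\ge1$ such that
\[
\pi_0|\varepsilon|\le\Gamma(p,p_h)\le L|\varepsilon|\qquad\text{for all }p,p_h\in[0,P].
\]
Set $\eta=\gamma/L$, $q=\pi_0\eta/c$ and $r=\kappa-P/\eta$. For large $\kappa$ we have $r\ge0$, and \eqref{eq:budget} holds because its left side is $P/\kappa$. Lemma \ref{lem:ic} applies. When $\rho=\kappa$, the expected revenue is $\eta(\kappa-r)=P$.
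\end{proof}

The constant in \eqref{eq:slopes} does not depend on $\pi_0$, so the share need not be known exactly. With $R=1$, the choices $\eta=\min\{\gamma,1/\kappa\}/(C\ell)$ and $q=\underline\pi\min\{\gamma,1/\kappa\}/(2C^2c)$ satisfy \eqref{eq:twosided}, for large $n$, for all $\pi_0\in[\underline\pi,1/2]$ at once, where $\underline\pi>0$ is fixed.

\section{Conclusions}\label{sc5}

Under the long-run utility of \cite{TY23}, the timing of the block rewards decides which fee mechanisms exist. With the average reward fixed, the tick can be removed exactly when the cap $\beta Rt/\log t$ on a single reward has $\beta>1$. The same parameter determines the supremum of the fee revenue.

These results describe the limits of the model and are not a proposal for deployment. The batches in Theorem \ref{thm:main}(ii) may begin very late, and every schedule that removes the jump gives up decentralization in the limit. Three questions remain. One is the best confirmation probability for $0<\beta\le1$ with a small positive tick. Another is the best constant in \eqref{eq:q}. A third is what changes when the miner may vary its fee over time; here, as in \cite{TY23}, it is constant.

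\begin{thebibliography}{99}

\bibitem{BGR24} M.~Bahrani, P.~Garimidi, and T.~Roughgarden. Centralization in block building and proposer-builder separation. arXiv:2401.12120, 2024.

\bibitem{CS23} H.~Chung and E.~Shi. Foundations of transaction fee mechanism design. In \emph{SODA}, 2023. arXiv:2111.03151.

\bibitem{Fan19} G.~Fanti, L.~Kogan, S.~Oh, K.~Ruan, P.~Viswanath, and G.~Wang. Compounding of wealth in proof-of-stake cryptocurrencies. In \emph{Financial Cryptography}, 2019. arXiv:1809.07468.

\bibitem{Fre73} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1:910--925, 1973.

\bibitem{GY22} Y.~Gafni and A.~Yaish. Discrete \& Bayesian transaction fee mechanisms. arXiv:2210.07793, 2022.

\bibitem{Jan06} S.~Janson. Limit theorems for triangular urn schemes. \emph{Probab. Theory Related Fields}, 134:417--452, 2006.

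\bibitem{Kim62} M.~Kimura. On the probability of fixation of mutant genes in a population. \emph{Genetics}, 47:713--719, 1962.

\bibitem{MA21} A.~McAvoy and B.~Allen. Fixation probabilities in evolutionary dynamics under weak selection. \emph{J. Math. Biol.}, 82, 2021. arXiv:1908.03827.

\bibitem{OW97} S.~P. Otto and M.~C. Whitlock. The probability of fixation in populations of changing size. \emph{Genetics}, 146:723--733, 1997.

\bibitem{Pem90} R.~Pemantle. A time-dependent version of P\'olya's urn. \emph{J. Theoret. Probab.}, 3:627--637, 1990.

\bibitem{RS21} I.~Ro\c{s}u and F.~Saleh. Evolution of shares in a proof-of-stake cryptocurrency. \emph{Management Sci.}, 67:661--672, 2021.

\bibitem{Rou20} T.~Roughgarden. Transaction fee mechanism design for the Ethereum blockchain: an economic analysis of EIP-1559. arXiv:2012.00854, 2020.

\bibitem{Rous03} F.~Rousset. A minimal derivation of convergence stability measures. \emph{J. Theoret. Biol.}, 221:665--668, 2003.

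\bibitem{SCW23} E.~Shi, H.~Chung, and K.~Wu. What can cryptography do for decentralized mechanism design? In \emph{ITCS}, 2023. arXiv:2209.14462.

\bibitem{Sid18} N.~Sidorova. Time-dependent P\'olya urn. arXiv:1807.04844, 2018.

\bibitem{Tang22} W.~Tang. Stability of shares in the Proof of Stake protocol -- concentration and phase transitions. arXiv:2206.02227, 2022.

\bibitem{TY23} W.~Tang and D.~D. Yao. Transaction fee mechanism for Proof-of-Stake protocol. arXiv:2308.13881, 2023.

\bibitem{Zha11} L.-X. Zhang. A Gaussian process approximation for two-color randomly reinforced urns. arXiv:1104.3392, 2011.

\end{thebibliography}
\end{document}
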